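# A short convergence proof for the primal-dual algorithm of Cai, Han and Xu

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai, Han and Xu added a correction step to the first-order primal-dual method for finite-dimensional saddle-point problems with a bilinear coupling and a least-squares term. They showed that, for any real extrapolation parameter, the iterates converge to a saddle point, provided that one exists and the step sizes satisfy an explicit inequality. We give a short proof of this theorem under the same assumptions. The correction turns out to be Polyak's gradient step for a convex quadratic function that is nonpositive at every saddle point. Convexity and continuity then suffice: the proof needs no lower bound on the correction step size, no uniform descent estimate, and no passage to the limit in a variational inequality.

**Keywords** Saddle-point problems · Primal-dual · Correction step · Polyak step · Fejér monotonicity

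## 1 Introduction

The subject of this note is the problem

$$
\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac{\nu}{2}\|By-b\|^2, \tag{1.1}
$$

whose data are nonempty closed convex sets $\mathcal X\subseteq\mathbb R^L$ and $\mathcal Y\subseteq\mathbb R^N$, matrices $A\in\mathbb R^{N\times L}$ and $B\in\mathbb R^{N\times N}$, a vector $b\in\mathbb R^N$ and a number $\nu>0$. Vectors carry the Euclidean norm and matrices the induced norm. As in [2], a solution means a saddle point, and we assume that one exists. Total variation deblurring is a typical application. Many methods for (1.1) are built on the following step.

**Algorithm 1.1: The primal-dual step.** Fix $\tau,\sigma>0$ and $\theta\in\mathbb R$. From $u=(x,y)\in\mathbb R^{L+N}$, compute $\tilde u=(\tilde x,\tilde y)$ by

$$
\begin{aligned}
\tilde x&=\arg\max_{\xi\in\mathcal X}\Big\{\tau\Phi(\xi,y)-\tfrac12\|\xi-x\|^2\Big\},\\
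\bar x&=\tilde x+\theta(\tilde x-x),\\
\tilde y&=\arg\min_{\eta\in\mathcal Y}\Big\{\sigma\Phi(\bar x,\eta)+\tfrac12\|\eta-y\|^2\Big\}.
\end{aligned} \tag{1.2}
$$

Repeating this step with $\theta=0$ gives the Arrow–Hurwicz–Uzawa method [1]. Chambolle and Pock [3] proved convergence for $\theta=1$ and $\tau\sigma\|A^TA\|<1$. He and Yuan [7] treated $\tilde u$ as a predictor and followed it by a correction, which allowed $\theta\in[-1,1]$ with $\tau\sigma(1+\theta)^2\|A^TA\|<4$. Cai, Han and Xu [2] then found a correction that exploits the quadratic term. Their main result, [2, Theorem 3.2], is convergence for every real $\theta$ under the condition

$$
\tau\|A^TA\|\,\frac{(1+\theta)^2}{4}\,\frac{\sigma}{1+\sigma\nu\lambda_{\min}(B^TB)}<1. \tag{1.3}
$$

The proof in [2] derives a descent direction and bounds the correction step size away from zero, using an auxiliary parameter and Young's inequality. It then obtains a uniform descent estimate and refers to the literature on Fejér monotone sequences. The theorem can also be deduced from the later splitting theorem of Latafat and Patrinos [8] (see Remark 3.1), whose method is in turn a case of Giselsson's [5]. Those two papers work in Hilbert space. Their proofs also rest on uniform estimates, from which they deduce that the residual tends to zero before passing to the limit in the optimality conditions.

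We prove the theorem of [2], with its hypotheses unchanged, without these estimates and without any of these convergence results. The proof consists of two observations.

- The correction is a Polyak step for one convex quadratic function. The two matrices in [2] give the value and the gradient of this function at the current point. The descent property is then the gradient inequality, and (1.3) serves only to determine a sign.
- The iteration map is continuous away from the saddle points. Strict descent is therefore enough, and its size never has to be estimated.

The tools are classical. The gradient step and its distance calculation are Polyak's [10]. The continuity argument is the one used by Zangwill [13] and, for paracontractions, by Elsner, Koltracht and Neumann [4]. Corrections of this kind for affine variational inequalities go back to He [6] and to Solodov and Tseng [11]. Most recently, Yoon et al. [12] interpreted the projection correction of the extragradient method as a Polyak-type step; their separating function is affine. Our contribution is to recognize the correction of [2] as a Polyak step for a quadratic function, and to draw the short proof from this.

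Section 2 records the optimality conditions, Section 3 states the algorithm and proves the theorem, and Section 4 concludes.

## 2 Preliminaries

Put $\Omega:=\mathcal X\times\mathcal Y$ and

$$
F(u):=\begin{pmatrix}-A^Ty\\ Ax+\nu B^T(By-b)\end{pmatrix},\qquad
M:=\begin{pmatrix}\frac1\tau I&A^T\\ \theta A&\frac1\sigma I\end{pmatrix},\qquad
Q:=\begin{pmatrix}0&0\\0&\nu B^TB\end{pmatrix}.
$$

Since $\Phi$ is concave in $x$ and convex in $y$, a point $u^*$ is a saddle point if and only if

$$
u^*\in\Omega,\qquad \langle v-u^*,F(u^*)\rangle\ge0\quad\forall v\in\Omega. \tag{2.1}
$$

The terms containing $A$ cancel in $\langle v-w,F(v)-F(w)\rangle$, so

$$
\langle v-w,F(v)-F(w)\rangle=\langle v-w,Q(v-w)\rangle\quad\forall v,w\in\mathbb R^{L+N}. \tag{2.2}
$$

We use one standard fact, due to Moreau [9]: for a proper, lower semicontinuous, convex function $\varphi$, the map $\operatorname{prox}_\varphi(z):=\arg\min_w\{\varphi(w)+\frac12\|w-z\|^2\}$ is well defined and nonexpansive.

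Throughout, $d=(p,q):=u-\tilde u$. The inequality below is the first-order condition for (1.2), in the form given by He and Yuan [7].

**Lemma 2.1** *The predictor $\tilde u$ is a continuous function of $u$, and*

$$
\tilde u\in\Omega,\qquad \langle v-\tilde u,F(\tilde u)-Md\rangle\ge0\quad\forall v\in\Omega. \tag{2.3}
$$

*In particular, $u$ is a saddle point if $d=0$.*

*Proof* With $\iota$ denoting an indicator function, (1.2) reads

$$
\tilde x=\operatorname{prox}_{\iota_{\mathcal X}}(x+\tau A^Ty),\qquad
\tilde y=\operatorname{prox}_{\iota_{\mathcal Y}+\frac{\sigma\nu}{2}\|B\,\cdot\,-b\|^2}(y-\sigma A\bar x),
$$

which gives continuity. Divide the two objectives in (1.2) by $-\tau$ and $\sigma$, respectively. Their gradients at the minimizers $\tilde x$ and $\tilde y$ are

$$
-A^Ty-\tfrac1\tau p\qquad\text{and}\qquad A\bar x+\nu B^T(B\tilde y-b)-\tfrac1\sigma q.
$$

Since $y=\tilde y+q$ and $\bar x=\tilde x-\theta p$, these are the two blocks of $F(\tilde u)-Md$, and (2.3) follows. For $d=0$, (2.3) is (2.1) with $u^*=u$. □

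## 3 The algorithm and its convergence

To each $u\in\mathbb R^{L+N}$ we attach the function

$$
\begin{aligned}
f_u(v)&:=\langle v-\tilde u,\ F(v)-F(\tilde u)+Md\rangle\\
&\phantom{:}=\langle v-\tilde u,Md\rangle+\langle v-\tilde u,Q(v-\tilde u)\rangle,
\end{aligned} \tag{3.1}
$$

where the second line comes from (2.2). The first line shows that, at every saddle point $u^*$,

$$
f_u(u^*)=-\langle\tilde u-u^*,F(u^*)\rangle-\langle u^*-\tilde u,F(\tilde u)-Md\rangle\le0, \tag{3.2}
$$

by (2.1) and (2.3). The second line shows that $f_u$ is convex, and that

$$
f_u(u)=\langle d,\widetilde Md\rangle,\qquad \nabla f_u(u)=\widehat Md,
\qquad\text{where}\quad \widetilde M:=M+Q,\quad \widehat M:=M+2Q.
$$

These are exactly the two matrices of [2]. Thus the algorithm [2, (3.13)–(3.14)], with relaxation parameter $\gamma\in(0,2)$, is $u^{k+1}=T(u^k)$, where

$$
T(u):=u-\gamma\,\frac{\langle d,\widetilde Md\rangle}{\|\widehat Md\|^2}\,\widehat Md
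\;=\;u-\gamma\,\frac{f_u(u)}{\|\nabla f_u(u)\|^2}\,\nabla f_u(u). \tag{3.3}
$$

The last expression is Polyak's step for the inequality $f_u\le0$. When $d=0$, the point $u$ is already a saddle point, and we set $T(u):=u$.

**Lemma 3.1** *Assume (1.3), and let $u^*$ be a saddle point. If $d\ne0$, then $\widehat Md\neq0$ and*

$$
\|T(u)-u^*\|<\|u-u^*\|.
$$

*Proof* By the Cauchy–Schwarz inequality,

$$
f_u(u)=\langle d,\widetilde Md\rangle\ge\frac1\tau\|p\|^2-|1+\theta|\,\|A\|\,\|p\|\,\|q\|+\Big(\frac1\sigma+\nu\lambda_{\min}(B^TB)\Big)\|q\|^2>0, \tag{3.4}
$$

because (1.3) says precisely that this quadratic form in $(\|p\|,\|q\|)$ has negative discriminant. Write $g:=\nabla f_u(u)=\widehat Md$. Convexity and (3.2) give

$$
\langle u-u^*,g\rangle\ge f_u(u)-f_u(u^*)\ge f_u(u)>0.
$$

Hence $g\ne0$, and with $\alpha:=\gamma f_u(u)/\|g\|^2>0$,

$$
\|u-u^*\|^2-\|T(u)-u^*\|^2=\alpha\big(2\langle u-u^*,g\rangle-\gamma f_u(u)\big)\ge\alpha(2-\gamma)f_u(u)>0.\qquad\square
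$$

**Theorem 3.1** (Cai, Han and Xu) *Let (1.1) have a saddle point, let $\gamma\in(0,2)$, and let $\tau,\sigma>0$ and $\theta\in\mathbb R$ satisfy (1.3). Then, for every $u^0\in\mathbb R^{L+N}$, the sequence $u^{k+1}=T(u^k)$ converges to a saddle point of (1.1).*

*Proof* Let $u^*$ be any saddle point. By Lemma 3.1, $\|u^k-u^*\|$ is nonincreasing; call its limit $r$. The sequence is bounded, so some subsequence $u^{k_j}$ converges to a point $\bar u$, and $\|\bar u-u^*\|=r$.

Suppose that $\bar u$ is not a saddle point. Then $d\ne0$ at $\bar u$ by Lemma 2.1, and so $\widehat Md\ne0$ there by Lemma 3.1. Since $d$ is continuous in $u$, formula (3.3) shows that $T$ is continuous at $\bar u$. Therefore

$$
r=\lim_{j\to\infty}\|u^{k_j+1}-u^*\|=\|T(\bar u)-u^*\|<\|\bar u-u^*\|=r,
$$

a contradiction. So $\bar u$ is a saddle point. The sequence $\|u^k-\bar u\|$ is then nonincreasing and has a subsequence tending to zero, whence $u^k\to\bar u$. □

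The proof is now complete. The following remarks relate it to earlier work.

**Remark 3.1** Let $K$ be the linear part of $F$, and put $H:=M+K$. Since $K+K^T=2Q$, we have $\langle d,Hd\rangle=\langle d,\widetilde Md\rangle$ and $H+K^T=\widehat M$. Hence (3.3) is Algorithm 1 of [8], with preconditioner $H$, monotone linear operator $K$, no cocoercive term and the Euclidean metric. The maximally monotone operator there is $F(0)$ plus the normal cone of $\Omega$. Once (3.4) is known, [8, Theorem 3.1] therefore also yields Theorem 3.1.

Even in this special case, the proof in [8] goes through a coercivity constant for $H$, a descent estimate proportional to $\|u^k-\tilde u^k\|^2$, the limit $u^k-\tilde u^k\to0$, and a closed-graph argument. The single continuity argument above replaces all four.

**Remark 3.2** The step size bound [2, Theorem 3.1] was not used, but it follows at once. Inequality (3.4) holds for every vector $d\neq0$, and $\langle d,\widehat Md\rangle\ge\langle d,\widetilde Md\rangle$. So $\gamma\langle d,\widetilde Md\rangle/\|\widehat Md\|^2$ is continuous, positive and invariant under scaling on $\mathbb R^{L+N}\setminus\{0\}$. It is therefore bounded below by its positive minimum on the unit sphere.

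**Remark 3.3** It is suggested in [2, Section 5] that the method may be tied to the special form of (1.1). The Polyak form of (3.3) extends to additional smooth convex terms. Replace $\Phi$ in (1.1) and (1.2) by $\Phi(x,y)-h_1(x)+h_2(y)$, where $h_1$ and $h_2$ are convex and continuously differentiable on the whole space, and put $\psi(u):=h_1(x)+h_2(y)$. Then (2.1) and Lemma 2.1 hold with $F+\nabla\psi$ in place of $F$. Add to the quadratic function (3.1) the term

$$
\psi(v)-\psi(\tilde u)-\langle v-\tilde u,\nabla\psi(\tilde u)\rangle,
$$

and define $T$ by the last expression in (3.3). The added term is convex in $v$, nonnegative, and at most $\langle v-\tilde u,\nabla\psi(v)-\nabla\psi(\tilde u)\rangle$. Thus $f_u$ is still convex, $f_u(u^*)\le0$, and $f_u(u)>0$ when $d\ne0$. Moreover, $f_u(u)$ and $\nabla f_u(u)$ remain continuous in $u$. The proofs above use nothing else, so this iteration also converges to a saddle point, provided that one exists, $\gamma\in(0,2)$ and (1.3) holds.

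## 4 Conclusion

The correction step of Cai, Han and Xu is a Polyak step for the convex quadratic function (3.1). If a saddle point exists, $\gamma\in(0,2)$ and (1.3) holds, convergence follows from one discriminant, the gradient inequality and continuity. The argument treats all real $\theta$ together. It relies on finite dimensionality, which is the setting of [2], and it makes no claim about the rate of convergence. The algorithm itself is unchanged, and numerical results for it can be found in [2].

## References

1. Arrow, K.J., Hurwicz, L., Uzawa, H.: Studies in Linear and Non-Linear Programming. Stanford University Press, Stanford (1958)
2. Cai, X., Han, D., Xu, L.: An improved first-order primal-dual algorithm with a new correction step. J. Glob. Optim. **57**, 1419–1428 (2013). DOI 10.1007/s10898-012-9999-8
3. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
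4. Elsner, L., Koltracht, I., Neumann, M.: Convergence of sequential and asynchronous nonlinear paracontractions. Numer. Math. **62**, 305–319 (1992)
5. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. **31**, 2199–2226 (2021). arXiv:1908.07449
6. He, B.: A new method for a class of linear variational inequalities. Math. Program. **66**, 137–144 (1994)
7. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
8. Latafat, P., Patrinos, P.: Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl. **68**, 57–93 (2017). Numbering as in arXiv:1602.08729
9. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)
10. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
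11. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
12. Yoon, T., Choudhury, S., Greenberg, E., Loizou, N.: Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581 (2026)
13. Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall, Englewood Cliffs (1969)
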